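# On the splittability of flows after k augmentations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The augmenting path algorithm builds a flow from one path per iteration. Since these paths may use backward edges, a path decomposition of the result can need more paths than there were iterations. Baier, Köhler, and Skutella proved that three paths suffice after two iterations, and based their 2/3-approximation for 2-splittable flows on this fact. For $k$ iterations they gave no bound, but observed that one augmentation can double the number of paths.

We show that the worst case in directed graphs is $k^{k/2}$, up to a factor $2^{O(k)}$. The upper bound holds for every choice of augmenting paths. The lower bound holds for maximum capacity augmenting paths, with ties broken by fewest edges. It can be attained in an acyclic network. It can also be attained in a network whose maximum flow is unique and is reached within $k$ iterations, so that rerouting does not help. For networks without ties we prove the weaker lower bound $2^k-1$.

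## 1 Introduction

A flow is $k$-splittable if it can be sent along $k$ paths. A natural way to look for such a flow is to run $k$ iterations of an augmenting path algorithm and to decompose the result. Baier, Köhler, and Skutella [3] take this approach for $k=2$. Two iterations produce three paths, and discarding the smallest gives a ratio of $2/3$, which is optimal in directed graphs unless P=NP. One of the two obstacles they name for larger $k$ is the lack of a bound on the number of paths. We determine how large this number can be.

**Problem definition and notation.** A *network* is a directed graph $G=(V,E)$ with source $s$, target $t$, and positive integral capacities. Flows and circulations are nonnegative. An $s$-$t$-flow is *$K$-splittable* if it is a sum of $K$ flows on directed $s$-$t$-paths. For a flow $F$, let $\nu(F)$ be the smallest $K$ such that $F$ is the sum of a $K$-splittable flow and a circulation. Standard flow decomposition gives $\nu(F)\le |E|$. If $F$ is integral, then $\nu(F)$ is also at most the value of $F$; see [1].

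An *augmenting path* is a simple $s$-$t$-path in the residual graph, and its *width* is its smallest residual capacity. The *augmenting path algorithm* starts from the zero flow and repeatedly augments along such a path by its width. Let $\nu_k$ be the supremum of $\nu(F)$ over all networks and all flows $F$ obtained in at most $k$ iterations.

The *maximum capacity algorithm* [6] always takes an augmenting path of maximum width. We break ties in favor of a path with the fewest edges. In all our examples this determines the path uniquely. Logarithms are binary, and $\mathbf 1$ is the all-ones vector.

**Related results from the literature.** The bound $\nu_2\le 3$ is [3, Lemma 1], and [3, Figure 2] exhibits an augmentation that doubles the number of paths. We know of no earlier upper bound for general $k$ that depends on $k$ alone, and of no superexponential lower bound. Koch and Spenke [9] show that the maximum $k$-splittable flow problem is NP-hard for every fixed $k\ge2$, and polynomially solvable for $k\ge |E|-|V|+2$. Classical bad networks for augmenting path methods, such as those in [10, 5], force many iterations. We need few iterations and a complicated result.

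Decompositions of a given flow into few paths are studied in [4, 7]. Cáceres et al. [4] construct flows on which greedy path removal is exponentially worse than an optimal decomposition. Their recursion joins two copies of a graph by an edge whose removal leaves the copies in parallel. The doubler in Section 4 uses the same idea.

Extending Håstad's construction of threshold gates with large weights [8], Alon and Vu [2] prove that the inverse of an $n\times n$ matrix with entries $0$ and $1$ can have entries of size $n^{(1/2+o(1))n}$. Lemma 6 is a variant of their construction, and the source of the growth in it is theirs. We give a full proof because we need additional control over signs: the flow on an edge must stay nonnegative in every iteration.

**Contribution of this paper.** We prove that, for all sufficiently large $k$,
$$k^{k/2}\,2^{-10k}\;\le\;\nu_k\;\le\;k^{k/2+1}.$$
Thus repeated doubling is far from the worst case. Section 2 contains the upper bound.

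Section 3 gives the lower bound for the maximum capacity algorithm. As a consequence, running $k$ iterations and keeping the $k$ largest paths of a best decomposition has performance ratio $k^{-(1/2+o(1))k}$. We also give an example without ties that needs $2^k-1$ paths.

Section 4 strengthens the superexponential bound in two separate ways. First, the network can be made acyclic. Second, the computed flow can be made the unique maximum flow. In the second case, no feasible flow on fewer than $k^{k/2}2^{-10k}$ paths attains the value that the algorithm reaches in $k$ iterations. Since $\nu(F)\le|E|$, these networks are necessarily large.

## 2 An upper bound

We keep the augmenting paths fixed and regard their widths as variables. A standard determinant estimate then applies.

**Theorem 1.** *Every flow $F$ obtained by $k\ge 1$ iterations of the augmenting path algorithm satisfies $\nu(F)\le k^{k/2+1}$.*

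*Proof.* Let $\chi_j\in\{0,\pm1\}^E$ be the signed incidence vector of the $j$-th augmenting path, and let $f_j$ be its width. Then $F=\sum_j f_j\chi_j$, so $f$ lies in the pointed cone
$$\Big\{y\in\mathbb R^k:\ y\ge0,\ \sum_j y_j\chi_j\ge 0\Big\}.$$
By Carathéodory's theorem, $f$ is a nonnegative combination of generators of at most $k$ extreme rays.

An extreme ray spans the kernel of a $(k-1)\times k$ matrix $B$ of rank $k-1$ with entries in $\{0,\pm1\}$. It is therefore generated by an integral vector $y\ge 0$ whose entries are, up to a common sign, the signed maximal minors of $B$. Hence $\sum_j y_j$ is the absolute value of the determinant of $B$ with the row $\mathbf 1$ appended. By Hadamard's inequality this is at most $k^{k/2}$.

Thus $\sum_j y_j\chi_j$ is an integral flow of value at most $k^{k/2}$. It decomposes into at most that many paths and a circulation. Combining the decompositions for the at most $k$ rays proves the claim. □

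## 3 Lower bounds

### 3.1 Prescribing the augmenting paths

Fix positive widths $f=(f_1,\dots,f_k)$. A *pattern* is a nonzero vector $a\in\{0,\pm1\}^k$, and its *value* is $a\cdot f$. The pattern is *admissible* if all prefix sums $\sum_{i\le j}a_if_i$ are nonnegative.

A *layout* consists of node-disjoint directed edges, called *links*, and of $k$ sequences of links. The links avoid $s$ and $t$. Each sequence contains a link at most once and specifies whether it is traversed forward or backward. The pattern of a link has entry $+1$, $-1$, or $0$ in position $j$, according to whether sequence $j$ traverses it forward, backward, or not at all. We require every link to have an admissible pattern.

A layout defines a network as follows. We complete sequence $j$ to a simple $s$-$t$-path $P_j$ by adding new edges, called *connectors*. They lead from $s$ to the first link, from each link to the next, and from the last link to $t$. These connectors are forward edges of $P_j$, belong to no other path, and have capacity $f_j$. The capacity of a link is the largest prefix sum of its pattern.

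**Lemma 2.** *The paths $P_1,\dots,P_k$ of a layout form a complete run of the augmenting path algorithm, with widths $f_1,\dots,f_k$. The final flow saturates all connectors, and each link carries the value of its pattern. If $f_1>\dots>f_k$, then each $P_j$ has maximum width in its iteration.*

*Proof.* By induction, the flow on a link after $j$ iterations is the $j$-th prefix sum of its pattern. All these sums lie between zero and the capacity. Hence, in iteration $j$, the path $P_j$ has residual capacity at least $f_j$ on its links and exactly $f_j$ on its connectors. Before that iteration, the unsaturated edges leaving $s$ have capacities $f_j,\dots,f_k$. After iteration $k$ there are none. □

Subdividing a connector means replacing it by a directed path of the same capacity. This affects neither widths, nor $\nu$, nor acyclicity, nor uniqueness of the maximum flow. We use it to control ties.

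**Lemma 3.** *Suppose the widths of a layout are distinct, except possibly for two consecutive paths with the same width and the same sequence. The connectors can be subdivided so that, in iteration $j$, the path $P_j$ is the unique shortest augmenting path of width at least $f_j$.*

*Proof.* Process the widths in increasing order. Make each connector longer than every entire path $P_i$ of smaller width. For the exceptional pair, make each connector of the second path one edge longer than the corresponding connector of the first.

A path of width at least $f_j$ cannot use a connector of smaller capacity in either direction. If it uses one of larger capacity, it is longer than $P_j$. It remains to consider paths made of links and connectors of capacity $f_j$. Since links are node-disjoint, $P_j$ is the only such path, unless it belongs to the exceptional pair.

For that pair, every such simple path follows the common sequence and takes one of two parallel connectors forward at each step. In the first iteration the shorter connectors are chosen. In the second they are saturated. □

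**Lemma 4.** *Suppose the network of a layout has a node potential $\tau$ such that*

1. *$\tau$ strictly increases along every connector;*
2. *along every link, either $\tau$ is constant, or $\tau$ strictly decreases and the link has value zero.*

*Then the final flow $F$ is the unique maximum flow, and its support is acyclic.*

*Proof.* Let $F'$ be a maximum flow. Since $F'-F$ is conserved at every node,
$$\sum_{e=vw\in E}\big(F'(e)-F(e)\big)\big(\tau(w)-\tau(v)\big)=0.$$
The flow $F$ saturates the edges along which $\tau$ increases and vanishes on those along which it decreases. So every term is nonpositive, and hence zero. Thus $F'-F$ is supported on the links along which $\tau$ is constant. These form a matching, so $F'=F$. A cycle in the support of $F$ would likewise have to lie in this matching. □

### 3.2 Counting in binary

Our first example does not depend on a tie-breaking rule.

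**Theorem 5.** *For every $k\ge1$ there is an acyclic network on which the maximum capacity algorithm stops after $k$ iterations and has only one widest augmenting path in each of them. The resulting flow $F$ is the unique maximum flow, and $\nu(F)=2^k-1$.*

*Proof.* Let $f_j=2^{k-j}$, and let $\mathrm{bin}(c)\in\{0,1\}^k$ be the vector with $\mathrm{bin}(c)\cdot f=c$. For $c=1,\dots,2^k-1$ take a link $v_cw_c$ with pattern
$$\mathrm{bin}(c)-\mathrm{bin}(c-1)=(0,\dots,0,1,-1,\dots,-1).$$
This pattern is admissible and has value $1$. Each path visits its links by increasing $c$.

Along each path the signs alternate, beginning and ending with $+1$. So every connector lies within $\{s,v_1,v_2,\dots\}$ or within $\{w_1,w_2,\dots,t\}$. The network is acyclic, and every directed $s$-$t$-path uses a link. Since $F$ is integral and has value $2^k-1$, we get $\nu(F)=2^k-1$.

Put $\tau(s)=0$, $\tau(v_c)=\tau(w_c)=c$, and $\tau(t)=2^k$. By Lemma 4, the maximum flow is unique.

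Finally, consider an augmenting path of width at least $f_j$ in iteration $j$. For $0\le c<2^k$, the cut $\{\tau\le c\}$ is crossed by exactly one connector of each $P_i$, always outward, and by no link. The connectors with $i<j$ are saturated, and those with $i>j$ are too small. The path must therefore leave this set along the connector of $P_j$, and it cannot return. Every connector crosses one of these cuts, so the path uses only connectors of $P_j$. Hence it equals $P_j$. □

### 3.3 Choosing the widths

To go beyond $2^k$, we need large widths for which the patterns of small value generate the whole integer lattice. We begin with the variant of the construction in [8, 2].

**Lemma 6.** *For sufficiently large $N$ there are an integer $H\ge N^{N/2}2^{-4N}$, a vector $g\in\mathbb Z^N$ with $\|g\|_\infty\le H/2$, and vectors $b^0,\dots,b^N\in\{0,\pm1\}^N$ such that*

1. *each $b^i$ has at most $N/\log N$ entries equal to $+1$;*
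2. *$b^1,\dots,b^N$ form a basis of $\mathbb Z^N$, and $b^i\cdot g\in\{0,1\}$ for $i\ge1$;*
3. *$b^0\cdot g=\pm H$.*

*Proof.* Identify each of the numbers $0,\dots,N-1$ with the set of positions of the ones in its binary representation. This family is closed under taking subsets, and $\beta\subseteq\alpha$ implies $\beta\le\alpha$. For each $\alpha$ define $\mu_\alpha,\pi_\alpha\in\{0,1\}^N$ by
$$\mu_\alpha(x)=1\iff\alpha\subseteq x,\qquad \pi_\alpha(x)=|\alpha\cap x|\bmod 2 .$$
The $\mu_\alpha$ are the rows of a triangular matrix with unit diagonal, so they form a basis of $\mathbb Z^N$. The binomial theorem gives
$$\pi_\alpha=\sum_{\emptyset\ne\beta\subseteq\alpha}(-2)^{|\beta|-1}\mu_\beta. \tag{1}$$

Let $d=\lceil\log\log N\rceil\ge4$. Call $\alpha$ *heavy* if $|\alpha|\ge d$ and *light* otherwise. Let $\alpha_1<\dots<\alpha_q$ be the heavy numbers. Put $y_\alpha=0$ for light $\alpha$ and $y_{\alpha_i}=Y_i$, where
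$$Y_1=-1,\qquad Y_{i+1}=\sum_{\emptyset\ne\beta\subseteq\alpha_i}(-2)^{|\beta|-1}y_\beta\quad(1\le i\le q).$$
If $\sum_{j<i}|Y_j|\le|Y_i|$, then
$$|Y_{i+1}|\ \ge\ 2^{|\alpha_i|-1}|Y_i|-2^{|\alpha_i|-2}\sum_{j<i}|Y_j|\ \ge\ 2^{|\alpha_i|-2}|Y_i|\ \ge\ 4|Y_i|, \tag{2}$$
and consequently $\sum_{j\le i}|Y_j|\le|Y_{i+1}|/2$. By induction these inequalities hold for all $i\le q$.

Set $H=|Y_{q+1}|$ and $g_x=\sum_{\alpha\supseteq x}(-1)^{|\alpha\setminus x|}y_\alpha$. Then $|g_x|\le H/2$. Möbius inversion gives $\mu_\alpha\cdot g=y_\alpha$, and (1) gives $\pi_{\alpha_i}\cdot g=Y_{i+1}$.

As $b^1,\dots,b^N$ we take

- $-\mu_\alpha$ for every light $\alpha$ and for $\alpha=\alpha_1$;
- $\mu_{\alpha_{i+1}}-\pi_{\alpha_i}$ for $1\le i<q$.

By (1), they arise from the basis $(\mu_\alpha)$ through an integral triangular transformation with diagonal entries $\pm1$. With $b^0=-\pi_{\alpha_q}$, properties 2 and 3 follow.

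An entry $+1$ occurs only in the support of $\mu_\alpha$ for the corresponding heavy $\alpha$. The sets $x\setminus\beta$ with $\beta\subseteq\alpha\subseteq x$ are all distinct. So this support has size at most $N/2^{|\alpha|}\le N/\log N$, which proves property 1.

It remains to estimate $H$. Bit $i$ equals one in at least $(N-2^i)/2$ of our numbers. Summing over $0\le i\le\lfloor\log N\rfloor$ gives $\sum_\alpha|\alpha|\ge\frac N2\log N-N$. The light numbers contribute at most $d(\log N+2)^d\le N$ to this sum. Hence, by (2),
$$\log H\ \ge\ \sum_{i=1}^q(|\alpha_i|-2)\ \ge\ \tfrac N2\log N-4N. \qquad\square$$

Next we make these vectors admissible. Each additional coordinate costs an iteration, so we can afford only $O(N/\log N)$ of them. This is the purpose of property 1.

**Lemma 7.** *For sufficiently large $k$ there are $n\le k-k/\log k$ and integral widths*
$$f_1>\dots>f_n\ge k^{k/2}2^{-9k}$$
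*such that $\mathbb Z^n$ has a basis of admissible patterns, each of value at most $k^3$. Moreover, $\sigma=\sum_j f_j$ is odd and at most $8k^2f_n$.*

*Proof.* Apply Lemma 6 with $N=\lfloor k-8k/\log k\rfloor$. Multiply $g$ and $H$ by $N$, keeping their names. Let
$$D=\lceil N/\log N\rceil,\qquad R=6D+3,\qquad J=\lceil\log N\rceil+1.$$
We use the following widths, sorted in decreasing order:

- the *large* widths $2^jH$ for $2\le j\le J$;
- the *medium* widths $2H+g_x+x$ for $0\le x<N$;
- the *small* widths $H-N^2-i$ for $1\le i\le R$.

If their sum is even, decrease the last small width by one.

The medium widths are distinct modulo $N$ and lie in $(H,3H)$. The small widths lie in $[H/2,H)$. For large $k$ the number of widths is
$$n=(J-1)+N+R\le N+7k/\log k\le k-k/\log k.$$
Since $N\ge k/2$ and $N\ge k-9k/\log k$, we have $N^{N/2}\ge k^{k/2}2^{-5k}$. Thus $f_n\ge H/2\ge k^{k/2}2^{-9k}$. Also $f_1\le4NH\le8kf_n$, which gives the bound on $\sigma$.

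We define $n$ patterns of three types.

(a) For $1\le i<R$, put $+1$ at the $i$-th small width and $-1$ at the next one.

(b) For $2\le j\le J$, put $+1$ at $2^jH$. Put $-1$ at all smaller large widths and at the first four small widths.

(c) For $b\in\{b^0,\dots,b^N\}$, let $c=2\sum_xb_x$ if $b\neq b^0$, and let $c=2\sum_xb_x+(b\cdot g)/H$ if $b=b^0$. Then
$$b\cdot(2H\mathbf 1+g)-cH\in\{0,N\},\qquad -2N-1\le c\le2D+1.$$
Choose $m\in\{6D,\dots,6D+3\}$ with $m\equiv c\pmod 4$. Since $0<m-c<4N\le2^{J+1}$, the number $(m-c)H$ is a sum of distinct large widths. Put $+1$ at these widths, $b_x$ at the medium width with index $x$, and $-1$ at the first $m$ small widths.

*Values.* Ignore the parity correction for the moment. Type (a) has value $1$, and type (b) has value $4N^2+10$. In type (c) the multiples of $H$ cancel, leaving
$$\delta+\sum_xb_x\,x+\sum_{i=1}^m(N^2+i)\qquad\text{with }\delta\in\{0,N\}.$$
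Here $|\sum_xb_x\,x|<N^2$ and $1\le m\le R=o(N)$. The parity correction adds $0$ or $1$ to each value. So all values are positive and at most $k^3$.

*Admissibility.* In types (a) and (b), a single $+1$ precedes all entries $-1$, and the value is positive. In type (c), a prefix ending among the large widths has no negative entry.

For any longer prefix of type (c), the remaining entries contribute at most zero. This is clear if only small widths remain. Otherwise they contribute at most $3HD-mH/2\le0$, by property 1 of Lemma 6. So the prefix sum is at least the value of the pattern.

*Basis.* We show that the quotient of $\mathbb Z^n$ by the lattice generated by the patterns is trivial. By (a), the unit vectors of the small widths have a common image $\eta$. By (b) and induction on $j$, the unit vector of $2^jH$ has image $2^j\eta$. Write the image of the unit vector of the medium width with index $x$ as $2\eta+\xi_x$. A pattern of type (c) gives the relation
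$$\sum_xb_x\xi_x+\Big(2\sum_xb_x-c\Big)\eta=0.$$
For $b^1,\dots,b^N$ the coefficient of $\eta$ is zero. These vectors form a basis of $\mathbb Z^N$, so all $\xi_x$ vanish. For $b^0$ the coefficient is $\pm1$, so $\eta$ vanishes too. □

### 3.4 Cutting the flow into small pieces

From now on, $n$, $f$, and $\sigma$ are as in Lemma 7, and $a^1,\dots,a^n$ is the basis given there.

**Theorem 8.** *For sufficiently large $k$ there is a network on which the maximum capacity algorithm stops after at most $k$ iterations with a flow $F$ such that*

1. *some directed $s$-$t$-path has capacity at least $k^{k/2}2^{-9k}$;*
2. *every directed $s$-$t$-path contains an edge $e$ with $F(e)\le k^3$.*

*In particular, $\nu_k\ge\nu(F)\ge k^{k/2}2^{-10k}$.*

*Proof.* There are integers $z_i$ with
$$\sum_{i=1}^n z_ia^i=\mathbf 1. \tag{3}$$
For each $i$ take $|z_i|$ links with pattern $a^i$. We call these links *rungs*. Each rung has one end in a set $S\ni s$ and the other in a disjoint set $T\ni t$. It is directed from $S$ to $T$ if $z_i>0$, and from $T$ to $S$ if $z_i<0$.

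Call $\operatorname{sign}(z_i)\,a^i$ the *crossing vector* of such a rung. Its $j$-th entry is $+1$ if $P_j$ has to pass from the $S$-end to the $T$-end, and $-1$ if $P_j$ has to pass in the other direction. By (3), each $P_j$ has exactly one more passage of the first kind than of the second. Order its passages so that the two kinds alternate. In the resulting layout, no connector runs between $S$ and $T$.

By Lemmas 2 and 3, after subdivision the algorithm chooses $P_1,\dots,P_n$ and stops. Every directed $s$-$t$-path uses a rung, and a rung carries at most $k^3$. The path $P_1$ is directed and has capacity $f_1$. As the value of $F$ is $\sigma$, we obtain $\nu(F)\ge\sigma/k^3\ge k^{k/2}2^{-10k}$. □

This determines the performance of the direct extension of [3, Theorem 3] to general $k$, again up to a factor $2^{O(k)}$.

**Corollary 9.** *Run the maximum capacity algorithm for $k$ iterations, or until it stops. Decompose the flow, and keep the $k$ largest paths with their flow values. If a best decomposition is used and $k$ is sufficiently large, the performance ratio of this procedure for the maximum $k$-splittable $s$-$t$-flow problem lies between $k^{-k/2-1}$ and $k^{-k/2}2^{10k}$.*

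*Proof.* The first iteration already sends at least a fraction $1/k$ of the optimum. In the decomposition from Theorem 1, the $k$ largest paths carry at least a fraction $k^{-k/2}$ of the computed flow. This gives the lower estimate.

In the network of Theorem 8, any $k$ paths of a decomposition carry at most $k^4$ in total. The optimum there is at least $k^{k/2}2^{-9k}$. □

## 4 Acyclic networks and unique maximum flows

In Theorem 8 the paths visit the rungs in unrelated orders. The flow may therefore contain cycles, and there may be a simpler flow of the same value. We now put the rungs into one common order. Each path makes several passes through this order, and $O(\log k)$ additional paths cancel the flow on the edges by which it returns.

### 4.1 Ordering the rungs

A *doubler of order $\ell$*, for a group of paths of total width $w$, has links $r_1,\dots,r_{2^\ell-1}$. Each link has an *early* end and a *late* end. Every path of the group traverses all these links by increasing index, from the late end to the early end.

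The doubler also has $\ell$ additional paths, of widths $w,2w,\dots,2^{\ell-1}w$. The path of width $2^iw$ traverses the links $r_c$ with $2^i\mid c$, by increasing $c$. It goes from the early end to the late end if $c/2^i$ is odd, and the other way if $c/2^i$ is even.

Let $\lambda(c)$ be the largest $i$ with $2^i\mid c$. If $\lambda(c)=i$, then $r_c$ is traversed from early to late by one path, of width $2^iw$. The paths going the other way have total width $w+\sum_{j=0}^{i-1}2^jw=2^iw$. So every link has value zero, and the patterns are admissible in each of the following two forms.

- In the *forward form*, links are directed from early to late. The additional paths come first, by decreasing width, and the group follows. Each pattern has a single $+1$, which precedes all entries $-1$.
- In the *backward form*, links are directed from late to early. The group comes first, and the additional paths follow by increasing width. Each pattern has a single $-1$, which follows all entries $+1$.

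An additional path enters the doubler at an early end and leaves it at a late end. Each of its connectors in between joins either two early ends, with $\lambda$ strictly decreasing, or two late ends, with $\lambda$ strictly increasing. We therefore always order the early ends by decreasing $\lambda$ and the late ends by increasing $\lambda$.

Now take the rungs from the proof of Theorem 8, with the same patterns, directions, and ends. Let $L=2^\ell$ be the smallest power of two greater than $2n$. Take a doubler of order $\ell$ for the group $P_1,\dots,P_n$, and let $Q_i$ be its additional path of width $2^i\sigma$, for $0\le i<\ell$.

The links of the doubler cut each $P_j$ into $L$ pieces, which we call *lanes*. A lane starts at $s$ or an early end, and finishes at a late end or $t$. It remains to distribute the rungs used by $P_j$ among its lanes. Let $X$ consist of $s$, the early ends, and the $S$-ends of the rungs.

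**Lemma 10.** *The rungs can be ordered and distributed so that every lane meets its rungs in this order, and exactly $L-1$ connectors of each $P_j$ leave $X$.*

*Proof.* Give the $|z_i|$ rungs with pattern $a^i$ the keys $1/|z_i|,2/|z_i|,\dots,1$, and sort all rungs by key. Consider a prefix of this order whose last key is $\theta$. It contains between $\theta|z_i|-1$ and $\theta|z_i|$ rungs with pattern $a^i$. By (3), the sum $y$ of its crossing vectors differs from $\theta\mathbf 1$ by at most $n$ in each coordinate. Hence
$$0\le n+y_j\le2n+1\le L. \tag{4}$$

We process the rungs in order and maintain a side, $S$ or $T$, for each lane. Initially $n$ lanes of each $P_j$ are on side $T$. If the crossing vector of the next rung has entry $+1$ in position $j$, append the rung to a lane of $P_j$ on side $S$ and move that lane to side $T$. For an entry $-1$, do the reverse. The number of lanes of $P_j$ on side $T$ is always $n+y_j$. By (4), the required lane always exists. At the end, $n+1$ lanes of $P_j$ are on side $T$.

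Label each connector with the side of its lane at that point. A connector incident to an $S$-end has label $S$, and one incident to a $T$-end has label $T$. So a connector of $P_j$ leaves $X$ exactly if it is the first of its lane and has label $T$, or the last of its lane and has label $S$. There are $n+(L-n-1)=L-1$ of these. □

**Theorem 11.** *For sufficiently large $k$ there is an acyclic network on which the maximum capacity algorithm stops after at most $k$ iterations with a flow $F$ satisfying $\nu(F)\ge k^{k/2}2^{-10k}$.*

*Proof.* Use the layout of Lemma 10 with the doubler in forward form. The order of the paths is $Q_{\ell-1},\dots,Q_0,P_1,\dots,P_n$, and their widths strictly decrease. By Lemmas 2 and 3, after subdivision the algorithm chooses these $n+\ell\le k$ paths and stops.

Order the nodes of the unsubdivided network as follows: $s$, the early ends, the rungs, the late ends, $t$. The two ends of a rung share a position. All connectors and all links of the doubler point strictly forward. The rungs form a matching, so the network is acyclic.

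The value of $F$ is $L\sigma$. No connector of a path $Q_i$ leaves $X$, so the connectors leaving $X$ carry $(L-1)\sigma$ in total. The links of the doubler carry nothing. In every decomposition, paths of total value at least $\sigma$ must therefore leave $X$ along a rung. Each has value at most $k^3$, and so $\nu(F)\ge\sigma/k^3\ge k^{k/2}2^{-10k}$. □

### 4.2 Making the maximum flow unique

With the doubler in backward form, Lemma 4 applies. However, the wide paths $Q_i$ then come last, and the algorithm must be prevented from using them earlier. A second doubler achieves this.

**Theorem 12.** *For sufficiently large $k$ there is a network with a unique maximum flow $F$ such that the maximum capacity algorithm finds $F$ in at most $k$ iterations and $\nu(F)\ge k^{k/2}2^{-10k}$. The support of $F$ is acyclic.*

*Proof.* We allow rational widths, since all capacities can be scaled at the end. Use the layout of Lemma 10 with the doubler in backward form. Let
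$$p=\lceil\log(8k^2)\rceil,\qquad h=\sigma/2^{p+1}.$$
By Lemma 7, $h<f_n$.

Add two paths $U,U'$ of width $h$, and a new doubler of order $p+\ell$ for this pair, also in backward form. Its additional paths have widths $2^i\sigma$ for $-p\le i<\ell$. For $i<0$ they are new paths $Q_i$. For $i\ge0$ we use the existing paths $Q_i$, which now traverse the new doubler first and the old one afterwards. The order of all paths is
$$P_1,\dots,P_n,\ U,\ U',\ Q_{-p},\dots,Q_{\ell-1}.$$
All patterns are admissible, and there are $n+O(\log k)\le k$ paths.

*The algorithm chooses these paths.* Let $C$ consist of $s$ and the early ends of the new doubler. The edges leaving $C$ are the first connectors of $P_1,\dots,P_n$ and the connectors of $U$ and $U'$. The only edges entering $C$ are the links of the new doubler. An augmenting path must use one of the former forward or one of the latter backward. This bounds its width in each iteration:

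- Before $P_j$, the new links are empty, and the unsaturated edges leaving $C$ have capacity at most $f_j$.
- Before $U$ and before $U'$, the unsaturated edges leaving $C$ have capacity $h$, and the new links carry at most $h$.
- Before $Q_i$, all edges leaving $C$ are saturated. A new link carries at most the total width of $U,U',Q_{-p},\dots,Q_{i-1}$, which is $2^i\sigma$.

So every prescribed path has maximum width. Since $\sigma$ is odd, neither $h$ nor any $2^i\sigma$ with $i<0$ is an integer. For $i\ge0$ we have $2^i\sigma>f_1$. Hence only $U$ and $U'$ have equal widths, and Lemma 3 applies.

*The maximum flow is unique.* In the unsubdivided network, let $\tau$ increase along the following order: $s$, the new early ends, the new late ends, the old early ends, the rungs, the old late ends, $t$. Give both ends of a rung the same potential. Then $\tau$ strictly increases along every connector. It strictly decreases along the links of both doublers, and these have value zero. By Lemma 4, $F$ is the unique maximum flow and has acyclic support.

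*Many paths are needed.* Add all nodes of the new doubler to $X$. The connectors leaving $X$ are now those counted in Lemma 10, together with the last connectors of $U,U',Q_{-p},\dots,Q_{-1}$. Their total capacity is $(L-1)\sigma+\sigma=L\sigma$. All other edges leaving $X$ are rungs. The value of $F$ is $(L+1)\sigma$, so paths of total value at least $\sigma$ use a rung. As before, $\nu(F)\ge\sigma/k^3\ge k^{k/2}2^{-10k}$. □

By Cramer's rule and Hadamard's inequality, $|z_i|\le n^{n/2}$. Before subdivision, the networks of Theorems 8, 11, and 12 therefore have at most $k^{k/2+O(1)}$ edges. If ties between widest paths may be broken arbitrarily, then $O(\log|E|/\log\log|E|)$ iterations can already produce a flow that needs $|E|^{1-o(1)}$ paths.

The superexponential examples rely on the choice among several widest paths. If the widest path is required to be unique in every iteration, Theorems 1 and 5 place the worst case between $2^k-1$ and $k^{k/2+1}$. We leave its order of growth open.

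## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice-Hall, 1993.

[2] N. Alon and V. H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, Journal of Combinatorial Theory, Series A, 79 (1997), pp. 133–160.

[3] G. Baier, E. Köhler, and M. Skutella, *On the k-splittable flow problem*, version of July 12, 2002, whose numbering we follow. Journal version: *The k-splittable flow problem*, Algorithmica, 42 (2005), pp. 231–248.

[4] M. Cáceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, and L. Williams, *Width helps and hinders splitting flows*, arXiv:2207.02136, 2022.

[5] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, arXiv:1311.5935, 2013.

[6] J. Edmonds and R. M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, Journal of the ACM, 19 (1972), pp. 248–264.

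[7] A. Grigorjew, W. Jiamjitrak, B. Mumey, and A. I. Tomescu, *Parameterised approximation and complexity of minimum flow decompositions*, arXiv:2409.20278, 2024.

[8] J. Håstad, *On the size of weights for threshold gates*, SIAM Journal on Discrete Mathematics, 7 (1994), pp. 484–492.

[9] R. Koch and I. Spenke, *Complexity and approximability of k-splittable flows*, Theoretical Computer Science, 369 (2006), pp. 338–347.

[10] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Mathematical Programming, 5 (1973), pp. 255–266.
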